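\documentclass[final,11pt,onecolumn]{IEEEtran}

\usepackage{bm,amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\pfin}[1]{\par\noindent\hspace{2em}\textit{Proof:} Given in Appendix #1.\par\medskip}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof of the Hyperanalytic Risk Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Olhede's formulae for the risk of a wavelet coefficient under classical, `analytic', Riesz and hypercomplex hard thresholding. The four rules are treated together. The power spectrum of a real separable wavelet is even in each frequency coordinate, whilst any two Fourier multipliers used by the same rule have opposite parity in some coordinate. One application of Parseval's identity therefore shows that the noise coefficients are exactly independent, and the risk follows by taking one expectation. No approximation is made, so the risk is also obtained exactly for a finite image and any real orthonormal wavelet filter. As supplements, the error of the limiting formulae on an $N\times N$ image is shown to be $O(1/N)$ uniformly in the signal, and the risk in the absence of signal is reduced to a chi-square probability.
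\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the mean square error of a thresholded wavelet coefficient of an image observed in Gaussian white noise. In the hard thresholding of Donoho and Johnstone \cite{donoho} a coefficient is retained when its own magnitude is large. Olhede and Walden \cite{walden} let the decision depend also on the matching coefficient of the Hilbert transform of a 1-D signal. Olhede \cite{olhede} carried this idea to images, using either the two Riesz Transforms (RTs) or the three HyperComplex Transforms (HCTs). The main result of that paper, its Theorem 1, expresses the risk of each rule as a Gaussian integral over a ball. Our numbering and comparisons refer to the arXiv version of \cite{olhede}, and we know of no independent proof of the full theorem.

Once the joint law of the noise coefficients is known, the risk is found by separating the event that the coefficient is retained from its complement. Marron {\em et al.} \cite{marron} give the resulting formula for one coefficient, and Fryzlewicz \cite{fryz} studies the risk for a pair. This step takes two lines in \cite{olhede} and is the same here. The work lies in finding the law. In \cite{olhede} this occupies Propositions 1 and 2 and Lemmas 5 and 7. Their proofs use a spectral representation of the noise, the undecimated wavelet transform, Riemann approximations, and four double integrals for ideal band-pass filters. They also rely on axioms for quadrature components, whose verification is referred to Olhede and Metikas \cite{metikas}. The law is obtained up to terms of order $1/N$, which are then omitted from the risk.

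We replace this chain by a single inner product, whose off-diagonal values vanish by parity. Neither ingredient is new. The frequency-domain expression for the covariance appears in \cite[App.~C]{olhede}. Chaux {\em et al.} \cite[Sec.~III]{chaux} use the oddness of a cross-correlation to decorrelate the primal and dual coefficients of a dual-tree transform, which is close to the `analytic' case below. Olhede {\em et al.} \cite[Secs.~III and V-A]{ramirez} give the covariances of the RTs of a stationary field and discuss spectra that are even in each coordinate. Our contribution is to apply parity directly to the discrete operators, where it is exact and settles all four rules at once. One elementary integral remains, and it is needed only for the numerical value of a constant.

We set up the model and state the law of the noise (section II), and then state the risk formula and two supplements (section III). Two examples show that the hypotheses cannot simply be dropped (section IV). The entire proof of the theorem consists of Appendix B and the first paragraph of Appendix C. It uses no result from the papers cited.

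\section{Image Model}
\subsection{Image \& Wavelet Structure}
Let $N$ be a power of two and $D=(\mathbb{Z}/N\mathbb{Z})^2$. The observations are
\[
Y_{\x}=q_{\x}+\epsilon_{\x},\quad \x\in D,
\]
where $q$ is real and deterministic and the $\epsilon_{\x}$ are independent $\mathcal{N}(0,\sigma^2)$. We also allow $N=\infty$, meaning $D=\mathbb{Z}^2$ and $q\in\ell^2(D)$. This is the idealisation in which the $O(1/N)$ terms of \cite{olhede} are absent.

Frequencies $\f=(f_1,f_2)$ are taken modulo $1$ and represented in $(-\frac12,\frac12]^2$. For finite $N$ their coordinates are multiples of $1/N$. In either case $\int\cdot\;d\f$ denotes the average over all frequencies. With $\widehat g(\f)=\sum_{\x}g_{\x}e^{-2\pi i\f^T\x}$, Parseval's identity reads $\langle g,g'\rangle=\int\widehat g\,\overline{\widehat{g'}}\;d\f$.

Fix a level $j$, a subband $u$ and a position $\kk$ in a real, orthonormal, separable Discrete Wavelet Transform (DWT). The corresponding basis vector is
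\[
\psi_{\x}=\psi_1(x_1)\,\psi_2(x_2).
\]
Each factor is a real unit vector, namely a translate of the level $j$ wavelet sequence or scaling sequence. For $u=1,2,3,4$ the pair $(\psi_1,\psi_2)$ is of type (wavelet, wavelet), (wavelet, scaling), (scaling, wavelet) and (scaling, scaling), respectively. The power spectrum
\begin{equation}\label{p}
p(\f)=|\widehat\psi(\f)|^2=|\widehat\psi_1(f_1)|^2\,|\widehat\psi_2(f_2)|^2
\end{equation}
satisfies $\int p\;d\f=1$.

We call the filters {\em band-pass} if $|\widehat\psi_m(f)|^2$ equals $2^j$ inside its pass band and $0$ outside, with no condition at the band edges. The pass band is $2^{-j-1}<|f|<2^{-j}$ for a wavelet sequence and $|f|<2^{-j-1}$ for a scaling sequence. This approximation is adopted in \cite[App.~C]{olhede}. Here it is assumed only where stated.

\subsection{The Riesz \& Hypercomplex Transforms}
For $m=1,2$ the partial Hilbert transform and the RT in direction $m$ have the multipliers
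\[
H_m(\f)=-i\,\mathrm{sgn}(f_m),\qquad K_m(\f)=-i\,f_m/|\f|,
\]
both set to zero when $f_m\in\{0,\frac12\}$ (see Appendix A). Each is odd in $f_m$ and even in the other coordinate.

\begin{definition}[Multipliers of a Rule]
The classical ($s=c$), `analytic' ($s=a$), Riesz ($s=r$) and hypercomplex ($s=h$) rules use the multipliers $V_1,\dots,V_d$ in the corresponding row below, read from left to right.
\begin{equation}\label{table}
\begin{array}{c|cccc}
\text{parity in }(f_1,f_2)&\text{(even, even)}&\text{(odd, even)}&\text{(even, odd)}&\text{(odd, odd)}\\ \hline
s=c&1&&&\\
s=a&1&&&H_1H_2\\
s=r&1&K_1&K_2&\\
s=h&1&H_1&H_2&H_1H_2
\end{array}
\end{equation}
\end{definition}

Let $\psi^{(l)}$ have Fourier transform $\overline{V_l}\,\widehat\psi$. It is real, because $V_l(-\f)=\overline{V_l(\f)}$. The DWT coefficient of the image filtered by $V_l$ is
\begin{equation}\label{coef}
W_l=\langle Y,\psi^{(l)}\rangle=\sigma(\theta_l+Z_l),\qquad
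\theta_l=\langle q,\psi^{(l)}\rangle/\sigma,\qquad Z_l=\langle\epsilon,\psi^{(l)}\rangle/\sigma .
\end{equation}
When $N=\infty$ the series defining $Z_l$ converges in mean square, as $\psi^{(l)}\in\ell^2(D)$.

\subsection{Distribution of the Noise}
\begin{lemma}[Independence of the Coefficients]\label{law}
For every rule and every $N\le\infty$, the variables $Z_1,\dots,Z_d$ are independent, and
\begin{equation}\label{v}
Z_l\sim\mathcal{N}(0,v_l),\qquad v_l=\int|V_l|^2\,p\;d\f .
\end{equation}
In particular $v_1=1$.
\end{lemma}
\pfin{B}

Let $B$ be the set of frequencies with a coordinate in $\{0,\frac12\}$. Put $\rho(\f)=f_1^2/|\f|^2$, with $\rho(\mathbf{0})=\frac12$, and define
\[
\delta=\int_B p\;d\f,\qquad \alpha_u=\int\rho\,p\;d\f .
\]
The number $\alpha_u$ is called $a^{(r,u)}$ in \cite{olhede}. If $N=\infty$ then $B$ is a null set, and so $\delta=0$.

\begin{lemma}[Values of the Variances]\label{values}
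\begin{enumerate}
\item If $\delta=0$, then every $v_l$ equals $1$ for $s=c,a,h$, whilst $(v_1,v_2,v_3)=(1,\alpha_u,1-\alpha_u)$ with $0<\alpha_u<1$ for $s=r$.
\item For all filters and all $N$, $\alpha_1=\alpha_4=\frac12$ and $\alpha_3=1-\alpha_2$.
\item For band-pass filters and $N=\infty$, $\alpha_2$ equals
\begin{equation}\label{star}
\alpha_*=\tfrac12+2\arctan\tfrac12-\tfrac12\arctan2\approx0.8737 .
\end{equation}
\end{enumerate}
\end{lemma}
\pfin{B}

Equation (\ref{star}) agrees with \cite[App.~C]{olhede}. The sign of its last term is misprinted in the statement of Lemma 5 there.

\section{Estimation}
\subsection{The Threshold Rules}
Given $\lambda\ge0$, each rule estimates the coefficient $\mu_1=\sigma\theta_1$ of $q$ by
\[
\widehat\mu_1=W_1\,I\left(W_1^2+\dots+W_d^2\ge\sigma^2\lambda^2\right),
\]
where $I$ is the indicator function. This is the estimator of \cite[eq.~(14)]{olhede}, after a common factor is cancelled from the two sides of the inequality. Its standardized risk is
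\[
R^{(s)}_{\theta}(\lambda)=\sigma^{-2}\,\E\left[(\widehat\mu_1-\mu_1)^2\right].
\]

\subsection{Risk Calculations}
Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and let
$S=\{\w\in\mathbb{R}^d:\ |\w+\bm\theta|<\lambda\}$.

\begin{theorem}[The Risk of a Single Coefficient]\label{main}
For every rule, every $N\le\infty$, every index $(j,u,\kk)$, every image $q$ and every $\lambda\ge0$,
\begin{equation}\label{exact}
R^{(s)}_{\theta}(\lambda)=1+\E\left[(\theta_1^2-Z_1^2)\,I(\Z\in S)\right],\qquad
\Z\sim\mathcal{N}_d\left(\mathbf{0},\mathrm{diag}[v_1,\dots,v_d]\right),
\end{equation}
with $v_l$ as in (\ref{v}). If $\delta=0$, and in particular if $N=\infty$, then
\begin{equation}\label{four}
\begin{aligned}
R^{(c)}_{\theta}(\lambda)&=1+\int_S(\theta_1^2-w_1^2)\,\phi(w_1)\;dw_1,\\
R^{(a)}_{\theta}(\lambda)&=1+\int_S(\theta_1^2-w_1^2)\,\phi(w_1)\phi(w_2)\;d^2\w,\\
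R^{(r)}_{\theta}(\lambda)&=1+\frac{1}{\sqrt{\alpha_u(1-\alpha_u)}}\int_S(\theta_1^2-w_1^2)\,\phi(w_1)\,
\phi\Big(\frac{w_2}{\sqrt{\alpha_u}}\Big)\,\phi\Big(\frac{w_3}{\sqrt{1-\alpha_u}}\Big)\;d^3\w,\\
R^{(h)}_{\theta}(\lambda)&=1+\int_S(\theta_1^2-w_1^2)\,\phi(w_1)\phi(w_2)\phi(w_3)\phi(w_4)\;d^4\w .
\end{aligned}
\end{equation}
\end{theorem}
\pfin{C}

The formulae (\ref{four}), with the constants of Lemma \ref{values}, are Theorem 1 of \cite{olhede}. The formula for $s=a$ also holds for the 1-D rule of \cite{walden}: delete the second coordinate throughout and use the multipliers $(1,H_1)$.

The two results that follow are not needed for the theorem. The first bounds the error made by using (\ref{four}) in place of (\ref{exact}) on a finite image.

\begin{proposition}[Error on a Finite Image]\label{finite}
Let $N<\infty$, and let $\overline R^{(s)}_{\theta}(\lambda)$ denote the right-hand side of (\ref{four}), where for $s=r$ we assume $0<\alpha_u<1$ so that it is defined. Then for every image $q$
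\[
\left|R^{(s)}_{\theta}(\lambda)-\overline R^{(s)}_{\theta}(\lambda)\right|\le\kappa_s\,\lambda(\lambda+2)\,\frac{2^{j+2}}{N},
\]
where $\kappa_c=0$, $\kappa_a=1$, $\kappa_h=3$ and $\kappa_r=1/[\alpha_u(1-\alpha_u)]$. For band-pass filters, $\alpha_2$ and $\alpha_3$ may be replaced throughout by $\alpha_*$ and $1-\alpha_*$ if the bound is doubled.
\end{proposition}
\pfin{C}

\begin{corollary}[The Risk for Pure Noise]\label{null}
If $\bm\theta=\mathbf{0}$, and $A\sim\chi^2_3$ is independent of $\Z$, then
\begin{equation}\label{chi}
R^{(s)}_0(\lambda)=P\left(A+Z_2^2+\dots+Z_d^2\ge\lambda^2\right).
\end{equation}
When $\delta=0$ this gives
\begin{align*}
R^{(c)}_0(\lambda)&=2[1-\Phi(\lambda)]+2\lambda\phi(\lambda),\\
R^{(a)}_0(\lambda)&=e^{-\lambda^2/2}\left(1+\tfrac12\lambda^2\right),\qquad
R^{(h)}_0(\lambda)=e^{-\lambda^2/2}\left(1+\tfrac12\lambda^2+\tfrac18\lambda^4\right),\\
R^{(r)}_0(\lambda)&=R^{(c)}_0(\lambda)+\sqrt{2/\pi}\;e^{-\lambda^2}\int_0^\lambda w^2e^{w^2/2}\;dw,\quad u=1,4 .
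\end{align*}
\end{corollary}
\pfin{C}

The addition of two degrees of freedom in (\ref{chi}) is a standard device for pre-test estimators, see Judge and Bock \cite{judge}. The values for $s=a,h$ agree with \cite[Cor.~1]{olhede}. Those for $s=c,r$ correct it: the expressions printed there have non-zero slope at $\lambda=0$, whereas (\ref{exact}) forces $0\le1-R^{(s)}_0(\lambda)\le\lambda^2$.

\section{Examples}
Both examples use the Haar filters at level $j=1$. With $C_m=\cos(2\pi f_m)$, the factor $|\widehat\psi_m|^2$ is $1-C_m$ for the wavelet sequence and $1+C_m$ for the scaling sequence.

{\em The order $1/N$ is attained.} Take $s=h$, $u=1$, $q=0$, $\lambda>0$ and $N<\infty$. Then (\ref{v}) gives $v_2=v_3=1-2/N$ and $v_4=(1-2/N)^2$. Let $A$ and $A'$ be independent $\chi_3^2$ variables. Their density $g_3$ is bounded and continuous on $\mathbb{R}$, so by (\ref{chi}) and dominated convergence
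\[
N\left(\overline R^{(h)}_0(\lambda)-R^{(h)}_0(\lambda)\right)
\ge N\,P\left(A+(1-2/N)A'<\lambda^2\le A+A'\right)
\longrightarrow2\,\E\left[A'g_3(\lambda^2-A')\right]>0 .
\]
Thus (\ref{four}) is not in general exact on a finite image, and the rate in Proposition \ref{finite} cannot be improved.

{\em The constant $\alpha_2$ depends on the filter.} Take $u=2$ and $N=\infty$, so that $p=(1-C_1C_2)+(C_2-C_1)$. Exchanging $f_1$ and $f_2$ fixes $1-C_1C_2$ and changes the sign of $2\rho-1$. Since $\int(C_2-C_1)^2\,d\f=1$, the Cauchy--Schwarz inequality gives
\[
(2\alpha_2-1)^2=\left(\int(2\rho-1)(C_2-C_1)\;d\f\right)^2\le\int(2\rho-1)^2\;d\f
=\int_0^1\left(\frac{1-t^2}{1+t^2}\right)^2dt=2-\frac\pi2 .
\]
Hence $\alpha_2<0.83<\alpha_*$, and the band-pass hypothesis in Lemma \ref{values} cannot be omitted.

\section{Conclusions}
The risk formulae of hyperanalytic denoising rest on one fact: no rule uses two multipliers from the same column of (\ref{table}). This makes the noise coefficients exactly independent for every real separable wavelet and every image size. Given $\bm\theta$ and $\lambda$, the filter and the image size affect the risk only through the variances (\ref{v}).

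\appendix
\section*{A: Digital Conventions}
The multipliers $H_m$ are those of \cite[App.~A]{olhede}. The multipliers $K_m$ are obtained by sampling the Riesz multipliers of \cite[eq.~(8)]{olhede} and keeping the real part of the filtered image, which amounts to setting $K_m=0$ on the line $f_m=\frac12$. As printed, the table of discrete Riesz multipliers in \cite[App.~A]{olhede} omits this step and the change of sign at negative frequencies. Both are needed for a real image to have real RTs. For $N=\infty$ the values on $B$ are immaterial.

\section*{B: Statistics of the Noise Vector}
\subsection*{Proof of Lemma \ref{law}}
By (\ref{coef}) the $Z_l$ are linear forms in independent standard normal variables. They are therefore jointly Gaussian with mean zero, and by Parseval's identity
\[
\cov(Z_l,Z_n)=\langle\psi^{(l)},\psi^{(n)}\rangle=\int\overline{V_l}\,V_n\,p\;d\f .
\]
For $l=n$ this is (\ref{v}). For $l\ne n$ the multipliers lie in different columns of (\ref{table}), so $\overline{V_l}V_n$ is odd in at least one coordinate. As $\psi_1$ and $\psi_2$ are real, (\ref{p}) shows that $p$ is even in each coordinate. The integral therefore vanishes, and uncorrelated jointly Gaussian variables are independent. \done

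\subsection*{Proof of Lemma \ref{values}}
1) Outside $B$ we have $|H_1|=|H_2|=1$, $|K_1|^2=\rho$, $|K_2|^2=1-\rho$ and $0<\rho<1$. Insert these in (\ref{v}).

2) Exchanging $f_1$ and $f_2$ turns $\rho$ into $1-\rho$. It fixes $p$ for $u=1,4$, and it interchanges the spectra for $u=2$ and $u=3$.

3) Under the density $p$ the point $(y_1,y_2)=2^{j+1}(|f_1|,|f_2|)$ is uniform on $[1,2]\times[0,1]$. Hence
\begin{equation}\label{integral}
\alpha_2=\int_1^2\!\!\int_0^1\frac{y_1^2}{y_1^2+y_2^2}\;dy_2\,dy_1
=\int_1^2y\arctan\frac1y\;dy
=\frac12\left[y+(1+y^2)\arctan\frac1y\right]_1^2 .
\end{equation}
This is $\frac12+\frac52\arctan\frac12-\frac\pi4$, which equals $\alpha_*$ because $\arctan\frac12+\arctan2=\frac\pi2$. \done

\section*{C: Calculation of the Risk}
\subsection*{Proof of Theorem \ref{main}}
The standardized error $(\widehat\mu_1-\mu_1)/\sigma$ equals $-\theta_1$ if $\Z\in S$, and $Z_1$ otherwise. Its square is thus
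\[
Z_1^2+(\theta_1^2-Z_1^2)\,I(\Z\in S).
\]
Taking expectations and using Lemma \ref{law} gives (\ref{exact}). Writing out the density of $\Z$ with the variances of Lemma \ref{values} gives (\ref{four}). \done

\subsection*{Proof of Proposition \ref{finite}}
Let $\tau_l$ be the variances used in (\ref{four}), so that $\tau_1=v_1=1$ and $\kappa_s=\sum_{l\ge2}1/\tau_l$.

We first compare the variances. Each $\tau_l$ is the integral against $p$ of $1$, $\rho$ or $1-\rho$. That function agrees with $|V_l|^2$ outside $B$, and both take values in $[0,1]$. Hence $|v_l-\tau_l|\le\delta$. The $N/2^j$ translates of $\psi_m$ by multiples of $2^j$ are orthonormal, so Bessel's inequality for the unit vector $N^{-1/2}e^{2\pi ifx}$ gives $|\widehat\psi_m(f)|^2\le2^j$ at every grid frequency $f$. Each of the four lines forming $B$ thus contributes at most $2^j/N$ to $\delta$, and
\begin{equation}\label{close}
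|v_l-\tau_l|\le2^{j+2}/N .
\end{equation}

We next compare the risks. If $0\le v\le v'$ and $v'>0$, then $\mathcal{N}(0,v')\ge(v/v')\,\mathcal{N}(0,v)$ as measures. This is trivial for $v=0$ and otherwise follows by comparing densities. Applied to a set and to its complement, it shows that the two laws differ by at most $1-v/v'$ on every Borel set. Replacing $v_2,\dots,v_d$ by $\tau_2,\dots,\tau_d$ one at a time therefore changes $P(\Z\in S\mid Z_1)$ by at most
\[
\sum_{l\ge2}|v_l-\tau_l|/\tau_l\le\kappa_s\,2^{j+2}/N .
\]
Under both laws this conditional probability is zero unless $|\theta_1+Z_1|<\lambda$, and in that case
\[
|\theta_1^2-Z_1^2|=|\theta_1+Z_1|\;|\theta_1+Z_1-2Z_1|\le\lambda\left(\lambda+2|Z_1|\right).
\]
The bound follows from (\ref{exact}), since $\E|Z_1|\le1$.

For band-pass filters it remains to show that $|\alpha_2-\alpha_*|\le2\eta$, where $\eta=2^{j+1}/N$, as this at most doubles the right-hand side of (\ref{close}). The inequality is trivial if $\eta>1$. Otherwise each $y_m=2^{j+1}|f_m|$ lies on a grid of spacing $\eta$ in a unit interval. It has mass $\eta$ at each interior grid point and total mass $\eta$ at the two ends. So $\alpha_2$ is a Riemann sum for the double integral in (\ref{integral}), with cells of side at most $\eta$. The gradient of the integrand has norm $2y_1y_2/(y_1^2+y_2^2)^{3/2}\le1$ on the square, and the error is at most $\sqrt2\,\eta$. \done

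\subsection*{Proof of Corollary \ref{null}}
At $\bm\theta=\mathbf{0}$, (\ref{exact}) reads $R^{(s)}_0(\lambda)=\E[Z_1^2\,I(|\Z|^2\ge\lambda^2)]$. The $\chi^2_1$ and $\chi^2_3$ densities satisfy $t\,g_1(t)=g_3(t)$, and $Z_1$ is independent of the other coordinates, which gives (\ref{chi}). If $\delta=0$, the variable in (\ref{chi}) is $\chi^2_3$, $\chi^2_4$ or $\chi^2_6$ for $s=c,a,h$, and the stated expressions are the tails of these laws. For $s=r$ and $u=1,4$, the sum $Z_2^2+Z_3^2$ is exponential with mean $1$. Conditioning on $Z_1=w$ then gives
\[
R^{(r)}_0(\lambda)=R^{(c)}_0(\lambda)+\int_{-\lambda}^{\lambda}w^2\phi(w)\,e^{-(\lambda^2-w^2)}\;dw,
\]
which is the last formula. \done

\end{document}
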